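\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm}

\def\Ds{\mathcal{D}}
\def\Itm{\mathcal{I}}
\def\Bd{\mathcal{B}}
\def\Fc{\mathcal{F}}
\def\Gc{\mathcal{G}}
\def\Wc{\mathcal{W}}
\def\FI{\mathsf{FI}}
\def\TFI{\mathsf{TFI}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Finding the True Frequent Itemsets without VC-Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a dataset is a sample from an unknown distribution on transactions, the
itemsets of interest are those that the distribution generates with probability
at least $\theta$, the True Frequent Itemsets (TFIs). Riondato and Vandin compute
from the dataset a threshold $\hat\theta$ such that, with probability at least
$1-\delta$, mining at frequency $\hat\theta$ returns only TFIs. Their analysis
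rests on two uniform convergence theorems and on several bounds to the
(empirical) VC-dimension. We give a short proof that uses only Hoeffding's
inequality. We rank the minimal itemsets that are not TFIs by true frequency, and
show that those ranked above a false positive would beat the optimum of the
knapsack problem that defines $\hat\theta$. The proof keeps the original
constants, and shows that two steps of the algorithm can be omitted. We also
correct one formula in the algorithm, without which the guarantee fails.
\end{abstract}

\noindent{\bf Keywords:} Frequent itemsets, False positives, Negative border,
Hoeffding's inequality, Sample compression.

\section{Introduction}\label{sec:intro}

Frequent itemsets are usually mined in order to learn about the source of the
data. A shop that studies last month's receipts wants to know which products
will be bought together next month. The standard model treats the dataset $\Ds$
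as $n$ independent samples from an unknown distribution $\pi$, and asks for the
\emph{True Frequent Itemsets} (TFIs), those contained in a sample from $\pi$ with
probability at least $\theta$. Mining $\Ds$ at frequency $\theta$ may return many
\emph{false positives}, so the threshold has to be raised.

A union bound over all itemsets gives a safe increase, but it grows with the
number of items. Riondato and Vandin~\cite{RV} compute an increase from the data,
in two stages. The first isolates a collection of candidates, mainly the itemsets
with frequency close to $\theta$. The second solves knapsack problems that count
the largest antichains of candidates, and turns these counts into a threshold
$\hat\theta$. Their main theorem~\cite[Thm.~5]{RV} states that, with probability
at least $1-\delta$, mining at $\hat\theta$ gives no false positive.

One cannot just take a union bound over the candidates, because they depend on
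the sample. The proof in~\cite{RV} first approximates the true frequencies of
\emph{all} itemsets, then deduces that the candidates include the negative border
of the TFIs, and finally converts the knapsack optima into bounds to the
VC-dimension of this border. It imports the optimal $\eps$-approximation
theorem~\cite{LLS,HPS}, which is proved by chaining, and a bound for the empirical
VC-dimension~\cite{BBL}, which combines symmetrization, the bounded differences
inequality, a maximal inequality, and Sauer's lemma.

\subsection{Our contributions.}
\begin{itemize}
\item We prove the theorem from Hoeffding's inequality alone. The whole proof
consists of the three short lemmas of Sect.~\ref{sec:border} and the argument
following Thm.~\ref{thm:main}. It uses neither shattering nor uniform convergence
over all itemsets, and does not need the candidates to include the border.
\item The statement we obtain is stronger. The error probability need not be
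split between the two stages, and the negative border of the mined itemsets need
not be added to the candidates.
\item The closed form given in~\cite[Lemma~1]{RV} for one parameter of the second
stage omits a term. We use the value that the proof of that lemma sets out to
compute, and show in Sect.~\ref{sec:correction} that the theorem is false with the
printed one.
\item The threshold involves the universal constant $c$ of the
$\eps$-approximation theorem, which we observe must be at least $1$. In a
supplement (Sect.~\ref{sec:half}) we also justify the experimental value $c=1/2$
quoted in~\cite{RV}, which the original argument cannot reach.
\end{itemize}

\paragraph*{Outline.} Section~\ref{sec:prev} discusses related work and
Sect.~\ref{sec:prelims} fixes the notation. Section~\ref{sec:border} contains the
probabilistic part of the proof. The threshold is defined and analyzed in
Sect.~\ref{sec:main}, and Sect.~\ref{sec:concl} concludes.

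\section{Previous work}\label{sec:prev}

The problem, the algorithm, and the reduction to the negative border are due to
Riondato and Vandin~\cite{RV}, and the d-index to Riondato and Upfal~\cite{RU}. We
know of no other proof for this threshold. Pellegrina et al.~\cite{PCVR} obtain the
same kind of guarantee for a different algorithm, which refines a superset of the
border using Monte-Carlo Rademacher averages.

Elementary analyses of sampling go back to Toivonen~\cite{Toi}, who combined tail
bounds with the union bound and also used the negative border. Ji and
Wan~\cite{JW} advocate the same approach in place of Rademacher averages.
Chakaravarthy et al.~\cite{CPS} replace the number of items with the maximum
transaction length, using the fact that short transactions can make only a few
itemsets frequent. We borrow this count in Sect.~\ref{sec:half}. These bounds
depend on parameters fixed before sampling, whereas $\hat\theta$ is computed from
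the sample itself.

Two of our ingredients come from learning theory. Lemma~\ref{lem:few} is the
standard \emph{sample compression} argument of Littlestone and
Warmuth~\cite{LW}, in the form that allows a nonzero empirical error~\cite{GHS}.
Describing a member of an intersection-closed class by a few examples, as in
Lemma~\ref{lem:short}, is the idea behind the spanning sets of Helmbold et
al.~\cite{HSW}.

The closest relative of our ranking argument is the shell decomposition of
Langford and McAllester~\cite{LM}, who group hypotheses by true error and bound
the sizes of the groups from the training errors. Zrnic and Fithian~\cite{ZF}
develop a general theory of corrections over data-dependent sets of plausible
targets. What we add is a ranking of the border inside each transaction, together
with the observation that it produces feasible solutions to the knapsack problems
of~\cite{RV}.

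\section{Preliminaries}\label{sec:prelims}

\subsection{Itemsets mining.}
Let $\Itm$ be a set of $m$ items, $\pi$ a distribution on $2^\Itm$, and
$\Ds=(\tau_1,\dots,\tau_n)$ a sequence of independent samples from $\pi$, called
\emph{transactions}. For $R\subseteq2^\Itm$, let $\pi_\Ds(R)$ be the fraction of
the transactions that belong to $R$. For an \emph{itemset} $A\subseteq\Itm$, let
$T(A)=\{\sigma\subseteq\Itm : A\subseteq\sigma\}$. The \emph{true frequency}, the
\emph{frequency}, and the \emph{deviation} of $A$ are
\[
t(A)=\pi(T(A)),\qquad f(A)=\pi_\Ds(T(A)),\qquad \Delta(A)=f(A)-t(A)\enspace.
\]
Neither $t$ nor $f$ increases when items are added to $A$. Fix $\theta\in(0,1]$
and $\delta\in(0,1)$, and write
\[
\TFI(\pi,\Itm,\theta)=\{A : t(A)\ge\theta\},\qquad
\FI(\Ds,\Itm,x)=\{A : f(A)\ge x\}\enspace.
\]
An \emph{antichain} is a collection of sets none of which contains another. The
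\emph{negative border} of a collection closed under taking subsets consists of the
inclusion-minimal itemsets outside it. We denote by $\Bd$ the negative border of
the TFIs. It is an antichain of nonempty itemsets and does not depend on $\Ds$.

Let $L(\ell)$ be the largest size of an antichain of transactions of $\Ds$, each
of length at least $\ell$. The \emph{d-index} $d_1$ of $\Ds$ is the largest $k$
with $L(k)\ge k$. Equivalently,
\[
d_1=\max_{\tau\in\Ds}\,\min\{|\tau|,L(|\tau|)\}\enspace.
\]

\subsection{Deviation bounds.}\label{sec:dev}
The following is the only external result that we use.

\begin{theorem}[Hoeffding~\cite{Hoe}]\label{thm:hoeffding}
Let $X$ be a sum of $N$ independent random variables with values in $[0,1]$, and
let $x>0$. Each of $\Pr(X-\mathbf{E}X\ge x)$ and $\Pr(X-\mathbf{E}X\le-x)$ is at
most $\exp(-2x^2/N)$.
\end{theorem}

The algorithm is expressed through two increasing functions of $k$, taken
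from~\cite[Thms.~1 and~2]{RV}, where $\log$ is the natural logarithm:
\[
u(k)=\sqrt{\frac cn\Bigl(k+\log\frac1\delta\Bigr)},\qquad
v(k)=2\sqrt{\frac{2k\log(n+1)}n}+\sqrt{\frac{2\log(2/\delta)}n}\enspace.
\]
There, $c$ is a universal constant such that, with probability at least
$1-\delta$, $n$ samples estimate within $u(k)$ the probabilities of all the sets in
any given family of VC-dimension at most $k$.

Every such constant satisfies $c\ge1$. Indeed, take the uniform distribution on
$N$ points and the family of sets with at most $n$ points, which has VC-dimension
at most $n$. The set of sampled points is in the family and has error at least
$1-n/N$. Letting $N\to\infty$ gives $u(n)\ge1$, and letting $n\to\infty$ gives
$c\ge1$. Outside Sect.~\ref{sec:half}, $c$ is any number that is at least $1$.

\section{Ranking the negative border}\label{sec:border}

In this section we identify the itemsets whose frequencies we need to be accurate.
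Each is determined by a few transactions, and the other transactions are a fresh
sample for it.

\begin{lemma}\label{lem:few}
Let $k\ge1$ be an integer with $v(k)<1$. Let $J$ be a fixed set of at most $k$
indices, and let $R\subseteq2^\Itm$ be a function of $(\tau_j)_{j\in J}$. Then
$n\ge5$, and
\[
\Pr\bigl(|\pi_\Ds(R)-\pi(R)|>v(k)-1/n\bigr)\le\delta(n+1)^{-4k}\enspace.
\]
\end{lemma}
\begin{proof}
We have $\sqrt{k/n}\le v(k)/2<1/2$. Hence $n>4k$ and
$(k+1)/n\le2k/n\le\sqrt{k/n}\le v(k)/2$. Condition on $(\tau_j)_{j\in J}$, which
fixes $R$. In the sum $\sum_i(\mathbf 1_R(\tau_i)-\pi(R))$, the terms with $i\in J$
contribute at most $k$ in absolute value. In the event considered, the remaining
terms therefore contribute more than $nv(k)-1-k\ge nv(k)/2$ in absolute value. By
Thm.~\ref{thm:hoeffding} this has probability at most $2\exp(-nv(k)^2/2)$, and
$nv(k)^2/2\ge4k\log(n+1)+\log(2/\delta)$.
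\end{proof}

List the members of $\Bd$ by non-increasing \emph{true} frequency, breaking ties in
a fixed way. For $S\subseteq\Itm$, let $\Bd_k(S)$ consist of the first $2^k$
members of the list that are subsets of $S$, or of all of them if there are fewer.

\begin{lemma}\label{lem:event}
With probability at least $1-\delta$, the following hold for all integers $k\ge1$:
\begin{itemize}
\item[(a)] $|\Delta(A)|\le u(k)$ for every $A\in\Bd_k(\Itm)$;
\item[(b)] $|\Delta(A)|\le v(k)$ for every $A$ that belongs to some
$\Bd_k(\tau_i)$ or equals some $\tau_{i_1}\cap\dots\cap\tau_{i_k}$, where the
indices need not be distinct.
\end{itemize}
\end{lemma}
\begin{proof}
The collections $\Bd_k(\Itm)$ do not depend on $\Ds$. By Thm.~\ref{thm:hoeffding}
and $c\ge1$, (a) fails with probability at most
\[
\sum_{k\ge1}2^k\cdot2e^{-2k}\delta^2=\frac{4\delta^2}{e^2-2}<\frac{3\delta}4\enspace.
\]
In (b) only the values of $k$ with $v(k)<1$ matter. For such a $k$, each itemset in
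(b) is produced by one of $n2^k+n^k\le(n+1)^{2k}$ fixed rules: ``take the $p$-th
member of $\Bd_k(\tau_i)$, or $\emptyset$ if there is none'', or ``take
$\tau_{i_1}\cap\dots\cap\tau_{i_k}$''. Each rule reads at most $k$ transactions, so
Lemma~\ref{lem:few} applies with $R=T(A)$. Hence (b) fails with probability at most
$\delta\sum_{k\ge1}6^{-2k}=\delta/35$.
\end{proof}

\begin{lemma}\label{lem:short}
Assume (b). If $A\in\Bd$ and $\tau$ is a shortest transaction containing $A$, then
\[
\Delta(A)\le v(L(|\tau|))\qquad\text{and}\qquad\Delta(A)\le v(d_1)\enspace.
\]
\end{lemma}
\begin{proof}
Among the transactions containing $A$, take one copy of each inclusion-minimal one.
These form an antichain and have length at least $|\tau|$, so there are at most
$L(|\tau|)$ of them. Let $A'\supseteq A$ be their intersection. Every transaction
containing $A$ contains one of them, and hence contains $A'$. Thus $f(A')=f(A)$ and
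$t(A')\le t(A)$, which gives $\Delta(A)\le\Delta(A')\le v(L(|\tau|))$.

Since $\tau$ has only $2^{|\tau|}$ subsets, $A\in\Bd_{|\tau|}(\tau)$, and so also
$\Delta(A)\le v(|\tau|)$. Finally, $\min\{|\tau|,L(|\tau|)\}\le d_1$.
\end{proof}

\section{Finding the True Frequent Itemsets}\label{sec:main}

We now describe the threshold. We use inequalities so that any parameter can be
replaced by an upper bound, as is done in practice. All choices may depend on
$\Ds$. The first stage chooses
\begin{equation}\label{eq:first}
\eps_1\ge\min\{u(m-1),v(d_1)\}
\end{equation}
and a collection of candidates
\begin{equation}\label{eq:band}
\Fc\supseteq\Gc=\{A\subseteq\Itm : \theta-\eps_1\le f(A)<\theta+\eps_1\}\enspace.
\end{equation}
Let $q(\ell)$ be the largest size of an antichain in $\Fc$ whose members use at most
$\ell$ items in total. This is the optimum of the Set-Union Knapsack
Problem~\cite{GNY} on $\Fc$ with unit weights and profits, capacity $\ell$, and the
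antichain constraint. Let $b(\ell)=\lfloor\log_2q(\ell)\rfloor+1$, with $b(\ell)=1$
if $q(\ell)=0$, so that $q(\ell)<2^{b(\ell)}$. The second stage sets
\begin{equation}\label{eq:second}
d_2=\max_{\tau\in\Ds}\,\min\{b(|\tau|),L(|\tau|)\},\qquad
\eps_2\ge\min\{u(b(m)),v(d_2)\},\qquad
\hat\theta=\theta+\eps_2\enspace.
\end{equation}

The algorithm of~\cite{RV}, with the correction of Sect.~\ref{sec:correction}, is a
special case. It takes $\Fc=\Gc\cup\Wc$, where $\Wc$ is the negative border of
$\FI(\Ds,\Itm,\theta-\eps_1)$. It also computes $\eps_i$ with $\delta_i$ in place of
$\delta$, where $(1-\delta_1)(1-\delta_2)\ge1-\delta$. Since $\delta_i\le\delta$,
this only increases $u$ and $v$.

\begin{theorem}\label{thm:main}
For every distribution $\pi$ and all choices
satisfying~\eqref{eq:first}--\eqref{eq:second},
\[
\Pr\bigl(\FI(\Ds,\Itm,\hat\theta)\subseteq\TFI(\pi,\Itm,\theta)\bigr)\ge1-\delta\enspace.
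\]
\end{theorem}
\begin{proof}
Assume (a) and (b), and suppose that there is a false positive. It contains some
$A\in\Bd$, and then $f(A)\ge\theta+\eps_2$ and $\Delta(A)>\eps_2$. Let $\tau$ be a
shortest transaction containing $A$. By~\eqref{eq:second},
\begin{equation}\label{eq:three}
\eps_2\ge\min\{u(b(m)),\ v(b(|\tau|)),\ v(L(|\tau|))\}\enspace.
\end{equation}
The third term exceeds $\eps_2$ by Lemma~\ref{lem:short}, so one of the first two is
at most $\eps_2$. Accordingly, let $S=\Itm$ or $S=\tau$, and put $k=b(|S|)$. By (a)
or (b), every $B\in\Bd_k(S)$ has $|\Delta(B)|\le\eps_2$. Hence $A\notin\Bd_k(S)$,
although $A\subseteq S$. It follows that $\Bd_k(S)$ has exactly $2^k$ members, each
with true frequency at least $t(A)$.

In particular $m\ge2$. For a fixed item $a$, an antichain contains at most one set
from each pair $X$, $X\cup\{a\}$ with $a\notin X$. So $|\Bd|\le2^{m-1}$ and
$A\in\Bd_{m-1}(\Itm)$. Now (a) and Lemma~\ref{lem:short} give
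$\Delta(A)\le\min\{u(m-1),v(d_1)\}\le\eps_1$. Therefore $\eps_2<\eps_1$ and
$t(A)\ge\theta+\eps_2-\eps_1$, and every $B\in\Bd_k(S)$ satisfies
\[
\theta-\eps_1\le t(A)-\eps_2\le t(B)-\eps_2\le f(B)\le t(B)+\eps_2<\theta+\eps_1\enspace.
\]
Thus $\Bd_k(S)$ is an antichain in $\Gc\subseteq\Fc$ that uses at most $|S|$ items
and has $2^k>q(|S|)$ members. This contradicts the definition of $q$, and
Lemma~\ref{lem:event} completes the proof.
\end{proof}

In particular one may take $\delta_1=\delta_2=\delta$ and $\Fc=\Gc$. The rest of this
section contains two complements, which the proof above does not use.

\subsection{A correction to the second stage.}\label{sec:correction}
The number $d_2$ is the largest $k$ for which some antichain of $k$ transactions has
$b(|\tau|)\ge k$ for each of its members $\tau$. This is the quantity called for
by~\cite[Thm.~3]{RV} and by the proof of~\cite[Lemma~1]{RV}. Let
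$\ell_1>\ell_2>\cdots$ be the transaction lengths, and let $j$ be the first index with
$b(\ell_j)\le L(\ell_j)$. That lemma uses $b(\ell_j)$, whereas
\[
d_2=\max\{b(\ell_j),L(\ell_{j-1})\}\enspace,
\]
with the second term absent if $j=1$.

The second term cannot be dropped. Let $\theta=0.3$, and let a transaction be, with
equal probability, a fixed singleton $\{a\}$ or a uniformly random subset of $\Itm$.
Fix $\delta_1$ and $\delta_2$, take $n$ large, and then take $m$ much larger. With
probability close to $1$, the singleton occurs, and the random subsets number at least
$0.4n$, form an antichain, have lengths in $[m/3,2m/3]$, and share an item $x\ne a$.
Then $d_1\ge0.4n$ and $\eps_1>1$, so $\Fc=2^\Itm$ and $q(\ell)\ge\ell$ for
$\ell\le m$. Hence $b(\ell)>n$ at every transaction length except $\ell=1$, and
$b(\ell_j)=b(1)=1$. Using this value in place of $d_2$ gives $\eps_2<0.1$ for large $n$.
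The itemset $\{x\}$, with frequency at least $0.4$ and true frequency $1/4$, is then
a false positive.

In~\cite{RV} the knapsack solution is also required to be a \emph{maximal} antichain.
We read this as maximal among the feasible solutions, which every optimum is. Asking
for maximality in all of $\Fc$ fails on the same example. For $\ell<m$ the only solution
would be $\{\emptyset\}$, and the resulting parameter would again be $1$.

\subsection{Using the experimental value of the constant.}\label{sec:half}
Following L\"offler and Phillips~\cite{LP}, Riondato and Vandin mention $c=1/2$ as an
experimental estimate. By Sect.~\ref{sec:dev}, the general $\eps$-approximation theorem
is false with this value. The algorithm is nevertheless correct with it. Here we follow
the plan of~\cite{RV} and show that $\Bd\subseteq\Fc$, still using only Hoeffding's
inequality.

\begin{theorem}\label{thm:half}
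If $\Fc\supseteq\Gc\cup\Wc$, then Thm.~\ref{thm:main} holds for every $c\ge1/2$.
\end{theorem}
\begin{proof}
Since $b(m),d_2\ge1$, we have $2n\eps_2^2\ge1+\log(1/\delta)$. If $|\Bd|\le2$,
Thm.~\ref{thm:hoeffding} therefore bounds the probability of a false positive by
$2\delta/e$. Otherwise $m\ge3$. The subsets of three items are covered by three chains,
so $2^\Itm$ is covered by $3\cdot2^{m-3}$ chains, and every antichain has fewer than
$2^{m-1}$ members. Thus $\beta=\lfloor\log_2|\Bd|\rfloor+1\le m-1$. We keep (b), which
does not involve $c$, and replace (a) with:
\begin{itemize}
\item[(c)] $\Delta(A)\le u(\beta)$ for every $A\in\Bd$, and $\Delta(A)\ge-u(m-1)$ for
every inclusion-maximal TFI $A$;
\item[(d)] if $d_1\ge1$, then $\Delta(A)\ge-v(d_1)$ for every itemset $A$.
\end{itemize}
By Thm.~\ref{thm:hoeffding}, each half of (c) fails with probability at most
$(2^k-1)e^{-k}\delta$, with $k=\beta$ or $k=m-1$. This is at most
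$3e^{-2}\delta<0.41\delta$.

For (d), fix $k\ge1$ with $v(k)<1$. Call a set \emph{short} if it has at most $k$ items,
and \emph{long} otherwise. Let $T_k(A)$ be the collection of short sets containing $A$ if
this collection has probability at least $1/n$, and let $T_k(A)=\emptyset$ otherwise. A
short set contains at most $2^k$ itemsets, so $T_k(A)$ takes at most $n2^k+1$ values, none
depending on $\Ds$. For a set $J$ of at most $k$ indices, let $U_J$ be the collection of
long sets contained in no $\tau_j$ with $j\in J$. Apply Lemma~\ref{lem:few} to the at most
$2^k(n+1)^{k+1}$ rules $R=T_k(A)\cup U_J$, and sum over $k$. Except with probability
$\delta\sum_{k\ge1}(2/36)^k=\delta/17$, all of them satisfy
$\pi_\Ds(R)\ge\pi(R)-v(k)+1/n$.

Now take $k=d_1\ge1$; (d) is trivial if $v(k)\ge1$. Given $A$, let $J$ index one copy of
each inclusion-maximal set among the long transactions that do not contain $A$. Then
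$|J|\le L(k+1)\le k$. Every transaction in $R$ contains $A$, so $f(A)\ge\pi_\Ds(R)$. Every
long set containing $A$ is in $U_J$, so $\pi(R)\ge t(A)-1/n$. This gives (d).

Since $1/35+0.82+1/17<1$, conditions (b), (c), and (d) hold together with probability at
least $1-\delta$. Assume that they do. If $d_1=0$, all transactions are empty and there
is no false positive. Otherwise (c) and (d) show that every maximal TFI, and hence every
TFI, has frequency at least $\theta-\eps_1$. By (c) and Lemma~\ref{lem:short}, every
member of $\Bd$ has frequency less than $\theta+\eps_1$. Each member of $\Bd$ is therefore
in $\Gc$ or in $\Wc$, so each $S\subseteq\Itm$ contains fewer than $2^{b(|S|)}$ of them. In
particular $\beta\le b(m)$. If $A\in\Bd$ occurs in $\Ds$ and $\tau$ is a shortest
transaction containing it, then $A\in\Bd_{b(|\tau|)}(\tau)$. By (c), (b), and
Lemma~\ref{lem:short}, $\Delta(A)$ is at most each of the three terms
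in~\eqref{eq:three}. Hence $f(A)<\hat\theta$ for all $A\in\Bd$, and there is no false
positive.
\end{proof}

\section{Conclusions}\label{sec:concl}
The guarantee of Riondato and Vandin follows from Hoeffding's inequality once the negative
border is ranked by true frequency. The knapsack optima enter the proof directly as counts,
so they need not be translated into VC-dimensions. We have treated the distribution-free
theorem, and not the variant sketched after it in~\cite{RV}, which uses prior knowledge of
$\pi$. It would be interesting to extend the ranking argument to that variant, and to
patterns such as sequences, for which the intersection used in Lemma~\ref{lem:short} is
not available.

\end{document}
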